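# Adaptive Stochastic MPC without a Confidence Parameter: The Price of Nested Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic MPC (SMPC) can be kept recursively feasible by allowing its learned constraint sets only to grow. The chance constraints are then usually guaranteed with confidence $1-\delta$. We ask what this nested design costs when no $\delta$ is allowed and probability is taken over the whole noise history. We study tube controllers for a known linear system with bounded i.i.d. noise of unknown law and a fixed target that makes a state constraint active. Regret is measured against the tube controller that knows the noise quantiles.

First, we construct a nested scheme that satisfies the chance constraints for every noise law. For a known operating time $T$ and zero-mean noise, under regularity conditions on the quantiles and the steady-state problem, its regret is $O(T^{1/3})$. On families such as truncated Gaussians of unknown variance, this order is optimal among nested tightenings that certify the constraints, and the worst-case regret is linear if $T$ is unknown. Then, in the same setting with known $T$, we allow the sets to shrink. With $m$ prescheduled retractions the optimal order is $T^{1/(m+3)}$, whereas a single randomly timed retraction gives $O(\log^3T)$. Finally, we treat a two-state plant with truncated Gaussian noise whose actuator reverses at rate at most $\rho$. Its minimax regret over all causal controllers is $\min\{T^{1/3},\rho^{-1/4}\}$, up to logarithmic factors.

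## 1 Introduction

Stochastic model predictive control lets a system operate closer to its limits than robust MPC does, because it tolerates constraint violations of a prescribed probability. A common implementation tightens the constraints on a nominal trajectory by a quantile of the noise [Kouvaritakis et al., 2010; Lorenzen et al., 2017]. When the noise distribution is unknown, the tightening has to be learned. However, an estimate can move in either direction, and an update that shrinks the constraint set can leave the controller without a feasible plan.

Stamouli et al. [2022] resolve this difficulty with a running minimum. They compute time-uniform upper confidence bounds on a variance-based tightening and always use the smallest bound seen so far. The constraint sets are therefore nested, which gives recursive feasibility, and the chance constraints hold at all times with confidence $1-\delta$. On the failure event, however, a tightening that is too small is never corrected. The regret of such schemes is left open in that work.

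Order statistics provide a guarantee with no confidence parameter. A new sample exceeds the $r$-th smallest of $n$ earlier ones with probability at most $1-r/(n+1)$ [Wilks, 1941]. This is the basis of conformal prediction [Vovk et al., 2005], which has been used to calibrate MPC tubes; see [Calafiore, 2026] and its references. Yet a conformal threshold that is recomputed online is not monotone, and its running minimum loses the guarantee.

Time-uniform methods restore the guarantee by inflating the rank [Howard and Ramdas, 2022; Hultberg et al., 2026]. Closest to our construction is the work of Scharfstein and Kuchibhotla [2026], who bound in expectation the worst deviation over time of inflated order statistics. These margins are at least of order $t^{-1/2}$ at time $t$, so they add up to at least $\sqrt T$. Regret bounds near $\sqrt T$ are also known for constrained control with unknown dynamics [Tranos and Proutiere, 2023; Hutchinson et al., 2026], where the source of uncertainty is different.

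Restrictions on how a learner may revise its decisions have been studied for bandits with monotone actions [Chen, 2021] or few batches [Perchet et al., 2016]. For online conformal prediction, Gui et al. [2026] and Liu [2026] determine the cost of constraining the realized number of errors. One of Liu's rates is also $T^{1/3}$, but it comes from a pathwise error quota and persists when the distribution is known. The cost studied here disappears when the distribution is known.

In this paper, we ask whether a nested scheme can dispense with $\delta$, and at what cost. Under the assumptions of Sections 2 and 3, we establish three results.

i) We give a nested tube-based scheme that satisfies the chance constraints for every bounded noise law and has regret $O(T^{1/3})$ when $T$ is known. We prove a matching lower bound for nested tightenings that certify the constraints. If $T$ is unknown, their worst-case regret is linear.

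ii) We determine the value of being allowed to shrink the sets when $T$ is known. With $m$ retractions at prescheduled times, the optimal regret is $\Theta(T^{1/(m+3)})$. One retraction at a random time gives $O(\log^3T)$. If retractions may occur only with probability $\varepsilon$, the optimal regret is $\min\{T^{1/3},1/\varepsilon\}$ up to logarithmic factors.

iii) For a specific plant whose actuator reverses at rate at most $\rho$, the optimal regret over *all* causal controllers is $\min\{T^{1/3},\rho^{-1/4}\}$ up to logarithmic factors. Thus the phenomenon is not tied to tube controllers.

We are not aware of earlier versions of these rates. The proofs are collected in Appendix A.

## 2 Problem Formulation

We study the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$

with state $x_t\in\mathbb R^d$. The noise is i.i.d. with an unknown law $P$ on $\mathcal W=\{w:\|w\|_\infty\le a_w\}$. The state is measured, so $w_0,\dots,w_{t-1}$ are available at time $t$. The input must lie in a polytope $\mathcal U$, and the state must satisfy

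$$\mathbb P(g_j^\top x_t\le h_j)\ge\beta_j:=1-\alpha_j,\qquad j=1,\dots,n_x,\quad t\le T,\tag{2}$$

where $g_j\neq0$ and $\alpha_j\in(0,1)$. The probability in (2) is over all the noise and any randomization in the controller. The stage cost is

$$\ell(x,u)=\|x-x_{\rm ref}\|_Q^2+\|u\|_R^2,\qquad Q,R\succ0.$$

Let $K$ be the LQR gain for $(A,B,Q,R)$, let $\Pi$ solve the associated Riccati equation, and put $A_{cl}=A+BK$. Let $\mathcal E\ni0$ be a compact set with $A_{cl}\mathcal E\oplus\mathcal W\subseteq\mathcal E$. Define $\gamma_j=\max_{e\in\mathcal E}g_j^\top A_{cl}e$ and $\bar\theta_j=\|g_j\|_1a_w$. For a vector $\theta$ in the box $[0,\bar\theta]$, set

$$\bar{\mathcal X}(\theta)=\{x:g_j^\top x\le h_j-\gamma_j-\theta_j\text{ for all }j\},\qquad\bar{\mathcal U}=\mathcal U\ominus K\mathcal E.\tag{3}$$

The choice $\theta=\bar\theta$ gives the constraints of robust tube-based MPC.

**Assumption 1.** The quantities $A,B,a_w$ are known, $(A,B)$ is controllable, and $\bar{\mathcal X}(0)$ is bounded. The sets $\bar{\mathcal X}(\bar\theta)$ and $\bar{\mathcal U}$ contain the origin in their interiors.

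Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and an independent random seed. A *tightening rule* is a sequence of $\mathcal F_t$-measurable vectors $\theta_t\in[0,\bar\theta]$. A *tube controller* consists of a tightening rule and $\mathcal F_t$-measurable nominal inputs $\bar u_t\in\bar{\mathcal U}$ such that

$$\bar x_0=0,\qquad\bar x_{t+1}=A\bar x_t+B\bar u_t\in\bar{\mathcal X}(\theta_t),\qquad u_t=K(x_t-\bar x_t)+\bar u_t.\tag{4}$$

The error $e_t=x_t-\bar x_t$ stays in $\mathcal E$. Hence $u_t\in\mathcal U$ and $g_j^\top x_{t+1}\le h_j-\theta_{t,j}+g_j^\top w_t$. Consequently, (2) holds whenever

$$\mathbb P(g_j^\top w_t\le\theta_{t,j})\ge\beta_j\qquad\text{for all }j\text{ and all }t<T.\tag{5}$$

We call the controller *valid for $P$* if (5) holds under $P$, and *universally valid* if it is valid for every law on $\mathcal W$. A *retraction* occurs at time $t$ if $\theta_{t,j}>\theta_{t-1,j}$ for some $j$. A controller without retractions is *nested*. Our aim is to find the least cost of a valid controller whose retractions are restricted.

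**Remark 1.** The sets (3) are those of Stamouli et al. [2022]. We use the LQR gain and, as in [Mayne and Langson, 2001], do not reinitialize the nominal state. We allow a general target because the tightening does not affect the long-run cost when the target is the origin. Condition (5) is sufficient for (2) but need not be necessary. The lower bounds in Sections 4 and 5 concern controllers certified by (5), whereas Section 6 imposes only (2).

## 3 Tube-based SMPC under Known Noise Distribution

In this section, we define the benchmark. Let $F_j$ be the distribution function of $g_j^\top w_t$. The smallest valid constant tightening is

$$q_j=q_j(P)=\min\{\theta\ge0:F_j(\theta)\ge\beta_j\}.$$

For each $\theta\in[0,\bar\theta]$, let $(x_s(\theta),u_s(\theta))$ solve

$$J(\theta)=\min\{\ell(x,u):x=Ax+Bu,\ x\in\bar{\mathcal X}(\theta),\ u\in\bar{\mathcal U}\}.\tag{6}$$

We write $\lambda=\lambda(P)\ge0$ for a vector of Lagrange multipliers of the state constraints at $\theta=q$. If $P$ has mean zero and covariance $\Sigma_w$, operating at the steady state for $\theta=q$ has average cost $J(q)+\operatorname{tr}(\Pi\Sigma_w)$. We define the regret by

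$$\operatorname{Reg}_T(P)=\mathbb E\sum_{t<T}\ell(x_t,u_t)-T\big[J(q)+\operatorname{tr}(\Pi\Sigma_w)\big].\tag{7}$$

By Cantelli's inequality, $q$ is no larger than the variance-based tightening of Stamouli et al. [2022]. Since $J$ is nondecreasing, using $q$ can only make the benchmark harder to match.

The upper bounds on regret use the following regularity condition.

**Assumption 2.** The family $\mathcal P$ consists of zero-mean laws on $\mathcal W$. For some $L\ge1$ and every $P\in\mathcal P$:

(a) each interval $[q_j-1/L,q_j+1/L]$ lies in $(0,\bar\theta_j)$, and on it $F_j$ has an $L$-Lipschitz derivative that is at least $1/L$;

(b) $J(\theta)\le J(q)+\lambda^\top(\theta-q)+L\|\theta-q\|^2$ for all $\theta\in[0,\bar\theta]$.

The lower bounds require an active constraint whose quantile is hard to determine precisely.

**Assumption 3.** The family $\mathcal P$ contains a curve $\{P_\eta:0\le\eta\le\eta_0\}$, with $\eta_0>0$, of mutually absolutely continuous zero-mean laws. Under each of them, every $F_i$ is concave on $[0,\bar\theta_i]$. For some index $j$ and some $c_0>0$,

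$$\operatorname{KL}(P_\eta\|P_0)\le\eta^2,\qquad q_j(P_\eta)-q_j(P_0)\ge c_0\eta,\qquad\lambda_j(P_\eta)\ge c_0.$$

**Remark 2.** The function $J$ is convex and piecewise quadratic with finitely many polyhedral pieces [Bemporad et al., 2002]. Thus Assumption 2(b) holds, locally uniformly, whenever $q$ is interior to a piece.

As an example, take box constraints with $\alpha_j<1/2$ and the laws $\mathcal N(0,\sigma^2I)$ truncated to $\mathcal W$. Suppose that, at some $\sigma$, the vector $q$ is interior to a piece and some multiplier is positive. Then both assumptions hold on a small interval around $\sigma$. Indeed, the marginal densities are smooth, positive, symmetric and unimodal, and each $q_j$ has a positive derivative in $\sigma$. The divergence is at most quadratic in the change of $\sigma$.

From now on, Assumption 1 is in force and $T$ is sufficiently large. The positive constants $c,C$ depend only on the problem data and the constants in the assumptions. Under Assumption 3 we write $\Delta_t=\theta_{t,j}-q_j$ for the distinguished index $j$, with $q_j$ evaluated at the law in force.

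**Lemma 1.** *Under Assumption 3, every tube controller that is valid for $P_\eta$ satisfies $\mathbb E_\eta\Delta_t\ge0$ for $t<T$, and*

$$\operatorname{Reg}_T(P_\eta)\ge c\sum_{t<T-1}\mathbb E_\eta[\Delta_t+\Delta_t^2]-C.$$

In particular, no valid tube controller beats the benchmark on this curve by more than a constant, even if it knows the law. Notice that bias is charged linearly, whereas fluctuations are charged only quadratically. Liu [2026] uses a similar decomposition for the size of prediction sets, together with the small bias of order statistics.

## 4 Adaptive Tube-based SMPC with Nested Constraint Sets

We first show how to implement a tightening rule, and then design the rule. Divide time into epochs $I_k=\{2^k,\dots,2^{k+1}-1\}$ of length $n_k=2^k$. A rule is *dyadic* if it is constant on each epoch and can retract only at planned times, which are either deterministic or drawn from the seed.

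Given a terminal point $x_f$ and a prediction horizon $N$, consider the quadratic program

$$\begin{aligned}\min\ \ &\sum_{i=0}^{N-1}\ell(\bar x_{t+i|t},\bar u_{t+i|t})\\ \text{s.t.}\ \ &\bar x_{t+i+1|t}=A\bar x_{t+i|t}+B\bar u_{t+i|t}\in\bar{\mathcal X}(\theta_t),\quad\bar u_{t+i|t}\in\bar{\mathcal U},\quad 0\le i<N,\\ &\bar x_{t|t}=\bar x_t,\qquad\bar x_{t+N|t}=x_f.\end{aligned}\tag{8}$$

The nominal state rests at the origin until the first epoch with $n_k\ge2N$. At the start of that epoch and each later one, the controller sets $x_f=(1-1/T)x_s(\theta_t)$. Unless it is already there, it follows the solution of (8) to $x_f$. It then holds $x_f$ with the input $(1-1/T)u_s(\theta_t)$. If a retraction is planned for the start of the next epoch, it uses (8) with $x_f=0$ during the last $N$ steps of the current one.

**Lemma 2.** *There is a horizon $N\le C\log T$ such that, for every dyadic rule and every noise sequence in $\mathcal W$, all these instances of (8) are feasible. For every zero-mean $P$,*

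$$\operatorname{Reg}_T(P)\le\sum_{t<T}\mathbb E[J(\theta_t)-J(q)]+C\log^2T.$$

Our rule treats each constraint separately, so we drop the index $j$. Let $Y_k(r)$ be the positive part of the $r$-th smallest value of $g^\top w_t$ over $t\in I_k$. Put $Y_k(0)=0$, and $Y_k(r)=\bar\theta$ for $r>n_k$. For every noise law, a fresh sample is at most $\min_{i\le k}Y_i(r_i)$ with probability at least

$$\Gamma(r_0,\dots,r_k)=\int_0^1\prod_{i=0}^k\mathbb P\big(\operatorname{Bin}(n_i,v)<r_i\big)\,dv.\tag{9}$$

This number does not depend on $P$, so we can calibrate the running minimum itself. Given an integer $\kappa\ge1$, define offline

$$r_k=\Big\lceil\beta n_k+2\sqrt{(\kappa-k)n_k}\Big\rceil\quad(k<\kappa),\qquad r_\kappa=\min\{r\ge0:\Gamma(r_0,\dots,r_{\kappa-1},r)\ge\beta\}.\tag{10}$$

The rule is

$$\theta_0=\theta_1=\bar\theta,\qquad\theta_t=\min_{i\le\min\{k,\kappa\}}Y_i(r_i)\quad\text{for }t\in I_{k+1}.\tag{11}$$

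**Theorem 1 (Nested adaptive SMPC).** *Let $\kappa=\lceil\frac23\log_2T\rceil$. The ranks (10) are well defined, and the controller given by (4), (8) and (11) is nested, recursively feasible and universally valid. In particular, it satisfies the input constraints and (2) for every law on $\mathcal W$. Under Assumption 2,*

$$\sup_{P\in\mathcal P}\operatorname{Reg}_T(P)\le CT^{1/3}.$$

The rule is conservative until a time of order $n=2^\kappa$, at a total cost of order $\sqrt n$. Its last update reduces the bias to order $1/n$, after which it stops learning. The remaining error costs order $T/n$, and $n\asymp T^{2/3}$ balances the two terms.

The next lemma explains why learning has to stop. To keep its regret of order $M$, a rule must be prepared to retract in every window $[n,CMn)$ with $n\ge CM^2$.

**Lemma 3.** *Under Assumption 3, there is an integer $C_1\ge2$ with the following property. Let $M,H$ be positive integers, and suppose that a rule satisfies, for every $\eta$,*

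$$\mathbb E_\eta\Delta_t\ge0\quad(t<H),\qquad\sum_{t<H}\mathbb E_\eta[\Delta_t+\Delta_t^2]\le M.$$

*Let $n\ge C_1M^2$ be an integer with $n':=2C_1Mn\le H$, and let $\varepsilon,\zeta\ge0$. Suppose that under every $P_\eta$, with probability at least $1-\varepsilon$,*

$$\theta_{s,j}\le\theta_{t,j}+\zeta\qquad\text{for all }n\le t\le s<n'.$$

*Then $\varepsilon+\zeta\ge1/(C_1\sqrt n)$.*

**Theorem 2 (Price of nested sets).** *Let Assumption 3 hold, and consider tube controllers that are valid for every $P_\eta$.*

*(a) Every nested controller has $\sup_\eta\operatorname{Reg}_T(P_\eta)\ge cT^{1/3}$.*

*(b) Suppose that the controller does not depend on $T$, is valid at all times, and makes at most $m$ retractions for some finite $m$. Then $\liminf_{T\to\infty}\operatorname{Reg}_T(P)/T>0$ for $P=P_0$ or for $P=P_{\eta_0}$.*

**Remark 3 (Comparison with confidence bounds).** One can also obtain a valid nested rule from upper confidence bounds with $\delta=1/T$, by absorbing $\delta$ into $\alpha_j$. Such a rule has $\mathbb E_\eta(\Delta_t)_-\le\bar\theta_j/T$, so inequality (19) in the appendix and Lemma 1 force regret $\Omega(\sqrt T)$. Theorem 1 improves on every rule of this kind.

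The two guarantees are different, since (2) averages over the data. Nevertheless, our rule also controls the violation probabilities conditional on the past. For each $j$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ they are all at most $\alpha_j+\sqrt{2/\delta}\,T^{-1/3}$ (see Appendix A.4).

## 5 Adaptive Tube-based SMPC with Retractions

We now let the constraint sets shrink occasionally. Suppose first that the times at which this may happen must be announced in advance, as with maintenance stops. The schedule may depend on $T$.

Let $D$ be the smallest power of two with $D\ge T^{1/(m+3)}$, and put $t_i=2D^{i+2}$. Until time $t_1$ we use (11) with $2^\kappa=D^2$. On $[t_i,t_{i+1})$, for $i=1,\dots,m$, we use the conformal threshold $Y_k(\lceil(n_k+1)\beta\rceil)$ of the epoch with $n_k=t_i/2$. Geometric grids of this kind are familiar from batched bandits [Perchet et al., 2016].

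**Theorem 3 (Scheduled retractions).** *For every $m\ge0$, this rule gives a recursively feasible and universally valid controller. Under Assumption 2,*

$$\sup_{P\in\mathcal P}\operatorname{Reg}_T(P)\le C(m+1)T^{1/(m+3)}+C\log^2T.$$

*Under Assumption 3, every tube controller that is valid for all $P_\eta$ and can retract only at $m$ deterministic times satisfies*

$$\sup_\eta\operatorname{Reg}_T(P_\eta)\ge cT^{1/(m+3)}-C.$$

Lemma 3 requires only that a retraction be sufficiently likely in each window. A single retraction can serve all windows if its time is random. To exploit this, fix $\varepsilon\in(0,1]$, let $\Lambda=\lceil\log_2T\rceil$ and $p=\varepsilon/\Lambda$, and define for $0\le k<\Lambda$

$$r_k=\Big\lceil(\beta+2/T)n_k+\sqrt{n_k\log T}\Big\rceil,\tag{12}$$

$$r_k'=\min\big\{r\ge0:(1-p)\Gamma(r_0,\dots,r_k)+p\,\Gamma(r_0,\dots,r_{k-1},r)\ge\beta\big\}.\tag{13}$$

The seed selects one index $S$, common to all constraints. It equals each $k<\Lambda$ with probability $p$ and is infinite otherwise. On $I_{k+1}$ we use $\min_{i\le k}Y_i(r_i)$, except that the last rank $r_k$ is replaced by $r_k'$ when $S=k$. This replacement lasts for that epoch only. As before, $\theta_0=\theta_1=\bar\theta$.

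**Theorem 4 (One random retraction).** *This rule gives a recursively feasible and universally valid controller that retracts at most once, and with probability at most $\varepsilon$. Under Assumption 2,*

$$\sup_{P\in\mathcal P}\operatorname{Reg}_T(P)\le C\varepsilon^{-1}\log^3T.$$

*Under Assumption 3, suppose that for every $P_\eta$ a tube controller is valid and has probability at most $\varepsilon$ of making any retraction. Then*

$$\sup_\eta\operatorname{Reg}_T(P_\eta)\ge c\min\{T^{1/3},\varepsilon^{-1}\}-C.$$

Together with Theorem 1, this determines the optimal regret for every $\varepsilon$, up to logarithmic factors.

**Remark 4.** For large $T$, one random retraction is worth more than any fixed number of scheduled ones. The rule is a mixed strategy in the sense of Ono et al. [2013]. It uses a rare aggressive epoch to cancel the bias of the conservative estimates. In that epoch the conditional violation probability can be well above $\alpha_j$, which (2) permits but an application may not.

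## 6 Case Study: A Weakly Reversible Actuator

So far, nestedness has been a design choice. In this section, it is imposed by the plant. Consider a tool whose position $z_t$ can be advanced quickly but withdrawn only slowly, and whose output $y_t$ is noisy:

$$z_{t+1}=z_t+u_t,\qquad y_{t+1}=z_t+u_t+\xi_t,\qquad u_t\in[-\rho,1].\tag{14}$$

Here $z_0=y_0=0$ and $0\le\rho\le1$. The stage cost is $(z-1)^2+(y-1)^2+u^2$, and the constraint is $\mathbb P(y_t\le1)\ge1-\alpha$ for $t\le T$, with $\alpha<1/2$. The noise law belongs to the family $\mathcal G$ of laws $\mathcal N(0,\sigma^2)$ truncated to $[-1,1]$, where $\sigma\in[\sigma_1,\sigma_2]$ and $0<\sigma_1<\sigma_2$.

No tube is involved, and Assumption 1 is not needed. We allow every causal, possibly randomized controller that satisfies the constraints under each law in $\mathcal G$. Its regret is its expected cost over $T$ steps minus the least expected cost of a controller that knows the law and satisfies the constraints under it. Let $\mathcal R(T,\rho)$ be the minimax regret over $\mathcal G$.

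**Theorem 5 (All causal controllers).** *With constants depending only on $\alpha,\sigma_1,\sigma_2$, and with $0^{-1/4}=\infty$,*

$$c\min\{T^{1/3},\rho^{-1/4}\}-C\ \le\ \mathcal R(T,\rho)\ \le\ C\min\{T^{1/3},\rho^{-1/4}\log^{3/2}T\}.$$

*If $\rho=0$, every controller that does not depend on $T$ and satisfies the constraints at all times has linear regret for some law in $\mathcal G$.*

Thus reverse actuation does not change the order of the regret while $\rho\le T^{-4/3}$. Beyond that point, the regret is governed by the fourth root of the time $1/\rho$ needed to withdraw the tool by one unit.

## 7 Conclusion and Future Work

We determined the cost of removing the confidence parameter from nested adaptive tube-based SMPC. Under our assumptions, the optimal regret is of order $T^{1/3}$ for a known operating time and linear for an unknown one. Scheduled, random and slow retractions each lead to a different rate.

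Several questions remain. The logarithmic gaps in Theorems 4 and 5 are open, as is the leading constant in Theorem 1. Our analysis also leaves out changing targets and quantiles at which $J$ has a kink. Finally, it would be useful to characterize the general linear plants on which the bounds of Theorem 5 hold.

## Appendix A. Proofs

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. By Assumption 1, the sets $\bar{\mathcal X}(\theta)\times\bar{\mathcal U}$ are uniformly bounded and contain a common ball of radius $\mu>0$ about the origin.

### A.1 Proof of Lemma 1

We first separate the nominal cost from the error cost. The Riccati equation gives

$$Q=\Pi-A^\top\Pi A_{cl},\qquad RK=-B^\top\Pi A_{cl},\qquad Q+K^\top RK=\Pi-A_{cl}^\top\Pi A_{cl}.$$

Since $e_{t+1}=A_{cl}e_t+w_t$, the first two identities yield

$$\bar x_t^\top Qe_t+\bar u_t^\top RKe_t=\bar x_t^\top\Pi e_t-\bar x_{t+1}^\top\Pi(e_{t+1}-w_t).$$

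For zero-mean noise, $\mathbb Ee_t=0$. Also $\mathbb E[\bar x_{t+1}^\top\Pi w_t]=0$, because $\bar x_{t+1}$ is $\mathcal F_t$-measurable. Expanding $\ell(\bar x_t+e_t,\bar u_t+Ke_t)$ and telescoping, we obtain

$$\operatorname{Reg}_T(P)=\mathbb E\sum_{t<T}[\ell(\bar x_t,\bar u_t)-J(q)]-\mathbb E[e_T^\top\Pi e_T+2\bar x_T^\top\Pi e_T].\tag{15}$$

The last term is bounded. This identity holds for every tube controller and every zero-mean law.

Next we use the rotated cost of economic MPC [Diehl et al., 2011]. Let $(x^*,u^*)$ solve (6) at $\theta=q$, let $\nu$ be the multiplier of the equality constraint, and put $s_i(x)=h_i-\gamma_i-q_i-g_i^\top x$. The Lagrangian is minimized over $\mathbb R^d\times\bar{\mathcal U}$ at $(x^*,u^*)$. By strong convexity, on that set,

$$\ell(x,u)+\nu^\top(Ax+Bu-x)-\sum_i\lambda_is_i(x)\ge J(q)+\|x-x^*\|_Q^2.$$

Evaluating at the origin bounds $\lambda$ uniformly in $q$. Evaluating on the ball of radius $\mu$ bounds $\nu$, since controllability makes $[A-I\ \ B]$ surjective.

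For $t\ge1$, (4) gives $s_i(\bar x_t)\ge\theta_{t-1,i}-q_i$. Validity and Jensen's inequality give $F_i(\mathbb E\theta_{t,i})\ge\mathbb EF_i(\theta_{t,i})\ge\beta_i$. Hence $\mathbb E\theta_{t,i}\ge q_i$ for every $i$, and in particular $\mathbb E\Delta_t\ge0$.

For the distinguished index, write $s=s_j(\bar x_t)$ and $\Delta=\Delta_{t-1}$, so that $s\ge\Delta$. Complementary slackness gives $s=g_j^\top(x^*-\bar x_t)$, and thus $\|\bar x_t-x^*\|_Q^2\ge cs^2$. Either $|s|\ge|\Delta|/2$, or $s-\Delta\ge|\Delta|/2\ge\Delta^2/(2\bar\theta_j)$. Since $\lambda_j\ge c_0$, both cases give

$$\lambda_js+\|\bar x_t-x^*\|_Q^2\ge\lambda_j\Delta+c\Delta^2.$$

Now apply the Lagrangian inequality at $(\bar x_t,\bar u_t)$ and sum over $1\le t<T$. The terms in $\nu$ telescope. Taking expectations and using (15) proves the lemma. ∎

### A.2 Proof of Lemma 2

We move the set point gradually, as a reference governor does [Gilbert et al., 1995]. Fix $\theta$ and write $(x_s,u_s)$ for its steady state. By controllability, there is a gain $K_0$ with $(A+BK_0)^d=0$. Given scalars $\phi_t\in[0,1)$ that are constant for $t\le0$, start from $\bar x_0=\phi_0x_s$ and apply

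$$\bar u_t=\phi_tu_s+K_0(\bar x_t-\phi_tx_s).$$

The lag $f_t=\bar x_t-\phi_tx_s$ satisfies $f_{t+1}=(A+BK_0)f_t-(\phi_{t+1}-\phi_t)x_s$. Therefore

$$\|(\bar x_t,\bar u_t)-\phi_t(x_s,u_s)\|\le C\max_{t-d\le i<t}|\phi_{i+1}-\phi_i|.$$

By convexity, the ball of radius $(1-\phi_t)\mu$ about $\phi_t(x_s,u_s)$ lies in $\bar{\mathcal X}(\theta)\times\bar{\mathcal U}$.

Let $1-\phi_t$ move between $1$ and $1/T$, in either direction, changing by a factor of at most $1+b$ per step. The right-hand side above is then at most $Cb(1+b)^d(1-\phi_t)$. For a small constant $b>0$, the trajectory is therefore admissible. The lag vanishes $d$ steps after $\phi_t$ stops moving. Thus the origin and $(1-1/T)x_s$ can be joined, in either direction, in $N_0=\lceil\log T/\log(1+b)\rceil+d$ steps.

Take $N=2N_0$. An instance of (8) that starts or ends at the origin is feasible, since the nominal state can wait there. Every other instance joins the scaled steady states for some $\theta$ and some $\theta'\le\theta$. The route through the origin is feasible for it, because $\bar{\mathcal X}(\theta)\subseteq\bar{\mathcal X}(\theta')$.

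The initial rest and the transitions occupy $O(N\log T)$ steps of bounded cost. At all other times, $\ell(\bar x_t,\bar u_t)\le J(\theta_t)+C/T$. The regret bound follows from (15). ∎

### A.3 Facts on Order Statistics

Fix a constraint. For $0<v<1$, let $F^{-1}(v)=\min\{x:F(x)\ge v\}$ and $G(v)=(F^{-1}(v))_+$. Put $G(0)=0$ and $G(1)=\bar\theta$. Then $G$ is nondecreasing and $F(G(v))\ge v$.

We may represent $g^\top w_t$ as $F^{-1}(U_t)$ with independent uniform variables $U_t$. Let $U_k(r)$ be their $r$-th order statistic in $I_k$, with $U_k(0)=0$ and $U_k(r)=1$ for $r>n_k$. Then

$$\min_{i\le k}Y_i(r_i)=G(V),\qquad V=\min_{i\le k}U_i(r_i).$$

The epochs are independent, so $\mathbb EV=\Gamma(r_0,\dots,r_k)$. A fresh sample is at most $G(V)$ with probability $\mathbb EF(G(V))\ge\mathbb EV$. Hence a tightening $G(V)$ with $\mathbb EV\ge\beta$ is valid for every law, including laws with atoms.

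For such a $V$, put

$$\psi(V)=\mathbb E(V-\beta)+\mathbb E(V-\beta)^2\le2\,\mathbb E|V-\beta|.$$

Assumption 2(a) gives $|G(v)-q-(v-\beta)/F'(q)|\le C(v-\beta)^2$ near $\beta$. Boundedness extends this to all $v\in[0,1]$. Therefore

$$|\mathbb E(G(V)-q)|+\mathbb E(G(V)-q)^2\le C\psi(V).\tag{16}$$

The bound in Assumption 2(b) is a sum over the constraints. By Lemma 2 and (16), it thus suffices to bound the sum of $\psi$ over time for one constraint.

We use three facts about the order statistics $U(r)$ of $n$ uniform variables.

**(O1)** For $0\le r\le n+1$, we have $\mathbb EU(r)=r/(n+1)$ and $\operatorname{Var}U(r)\le1/(4n)$. Hoeffding's inequality for $\operatorname{Bin}(n,v)$ also gives, for $y\ge0$,

$$\mathbb P\big(|U(r)-\mathbb EU(r)|>y+1/n\big)\le2e^{-2ny^2}.$$

**(O2)** Let $r=\lceil n(\beta+a)\rceil$ with $a\ge0$. For $v\le\beta+a$ with $v<1$,

$$\mathbb P(U(r)\le v)\le e^{-2n(\beta+a-v)^2},\qquad\mathbb E(U(r)-\beta)_+^2\le C(a^2+1/n).$$

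For $r\le n$, these follow from Hoeffding's inequality and (O1). For $r>n$, they hold because $U(r)=1$ and $1-\beta<a$.

**(O3)** For any random $V\in[0,1]$, the quantity $\mathbb E\min\{V,U(r)\}$ increases from $0$ to $\mathbb EV$ as $r$ runs from $0$ to $n+1$. It is at most $r/(n+1)$, and each increment is at most $\mathbb E[U(r+1)-U(r)]=1/(n+1)$.

### A.4 Proof of Theorem 1

We treat an arbitrary $\kappa\ge1$. Write $n=2^\kappa$, $s=n^{-1/2}$ and $V_k=\min_{i\le k}U_i(r_i)$. We claim that

$$\mathbb EV_{\kappa-1}\ge\beta,\qquad\mathbb E(\beta-V_{\kappa-1})_+^2\le1/n.\tag{17}$$

If $s\ge\alpha$, then $r_k>n_k$ for all $k<\kappa$. Thus $V_{\kappa-1}=1$, and (17) holds.

Otherwise $\beta+s<1$. Since $s\le\sqrt{(\kappa-k)/n_k}$ for $k<\kappa$, (O2) gives

$$\mathbb P\big(U_k(r_k)\le\beta+s-y\big)\le e^{-2(\kappa-k)}e^{-2n_ky^2},\qquad y\ge0.$$

Take a union bound over $k$ and integrate in $y$. With $i=\kappa-k$, we get

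$$\mathbb E(\beta+s-V_{\kappa-1})_+\le s\sqrt{\frac\pi8}\sum_{i\ge1}(\sqrt2e^{-2})^i<s,$$

$$\mathbb E(\beta+s-V_{\kappa-1})_+^2\le\frac1{2n}\sum_{i\ge1}(2e^{-2})^i<\frac1n.$$

These two bounds imply (17).

By (17) and (O3), the rank $r_\kappa$ exists, lies in $\{1,\dots,n+1\}$, and satisfies

$$\beta\le\mathbb EV_\kappa\le\beta+\frac1n,\qquad\mathbb EU_\kappa(r_\kappa)\ge\beta.$$

Since $V_k\ge V_\kappa$, the rule is universally valid. It is nested and dyadic, so Lemma 2 gives recursive feasibility.

By (17) and (O1), $\mathbb E(\beta-V_k)_+^2\le2/n$ for all $k\le\kappa$. By (O2), $\mathbb E(V_k-\beta)_+^2\le C(\kappa-k)/n_k$ for $k<\kappa$. As $V_\kappa\le V_{\kappa-1}$, we also have $\mathbb E(V_\kappa-\beta)_+^2\le C/n$. Hence

$$\psi(V_k)\le C\sqrt{(\kappa-k)/n_k}\quad(k<\kappa),\qquad\psi(V_\kappa)\le C/n.$$

The sum of $\psi$ over the first $\tau$ steps is therefore at most

$$C+C\sum_{k<\kappa}\sqrt{(\kappa-k)n_k}+\frac{C\tau}n\le C\Big(\sqrt n+\frac\tau n\Big).\tag{18}$$

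Taking $\tau=T$ and $T^{2/3}\le n\le2T^{2/3}$ proves the regret bound.

For Remark 3, the conditional violation probability at every step is at most $1-V_\kappa$. Markov's inequality gives $\mathbb P(V_\kappa<\beta-y)\le2/(ny^2)$, which yields the stated bound. ∎

### A.5 Proof of Lemma 3

We begin with Le Cam's two-point argument. Let $t<2n$, and suppose that $\mathbb E_\eta(\Delta_t)_-\le b$ for every $\eta$. Take $\eta=1/(4\sqrt n)$, which is at most $\eta_0$ when $n\ge C_1$ and $C_1$ is large. Put $y=c_0\eta/2$.

By Pinsker's inequality, the laws on $\mathcal F_t$ under $P_0$ and $P_\eta$ are within $1/4$ in total variation. By Markov's inequality,

$$\mathbb P_\eta\big(\theta_{t,j}\le q_j(P_0)+y\big)\le\mathbb P_\eta(\Delta_t\le-y)\le b/y.$$

Thus $\mathbb P_0(\Delta_t>y)\ge3/4-b/y$. Splitting $\Delta_t$ into its positive and negative parts gives

$$\mathbb E_0\Delta_t\ge\frac{3y}4-2b=\frac{3c_0}{32\sqrt n}-2b.\tag{19}$$

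Now assume the hypotheses of the lemma, and suppose that $\varepsilon+\zeta<1/(C_1\sqrt n)$. For each $\eta$, some $s\in[n'/2,n')$ satisfies

$$\mathbb E_\eta\Delta_s^2\le2M/n'=1/(C_1n).$$

Note that $s\ge2n$. For $t\in[n,2n)$, we therefore have $\Delta_t\ge\Delta_s-\zeta$ except with probability $\varepsilon$. Consequently,

$$\mathbb E_\eta(\Delta_t)_-\le(C_1n)^{-1/2}+\zeta+\bar\theta_j\varepsilon\le(2+\bar\theta_j)(C_1n)^{-1/2}=:b.$$

The average of $\mathbb E_0\Delta_t$ over $[n,2n)$ is at most $M/n\le(C_1n)^{-1/2}$. Averaging (19) over this interval gives $3c_0/32\le(5+2\bar\theta_j)/\sqrt{C_1}$, which is false for large $C_1$. ∎

The proof uses only the divergence bound and the quantile separation in Assumption 3.

### A.6 Proof of Theorem 2

By Lemma 1, the moment hypotheses of Lemma 3 hold with $H=T-1$ and a positive integer $M$ such that

$$\sup_\eta\operatorname{Reg}_T(P_\eta)\ge cM-C.\tag{20}$$

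(a) Take $n=C_1M^2$. A nested rule has $\varepsilon=\zeta=0$, which contradicts Lemma 3 unless $2C_1^2M^3>H$. The claim follows from (20).

(b) The laws under $P_0$ and $P_{\eta_0}$ have the same null sets on each $\mathcal F_t$. Let $m^*\le m$ be the largest number of retractions that occurs with positive probability by some finite time. This number is the same under both laws. Choose $\tau$ such that the event $\Omega$ of having made $m^*$ retractions by time $\tau$ has positive probability. Under both laws, the rule is almost surely nonincreasing from time $\tau$ on $\Omega$.

Since there are finitely many retractions, $\theta_{t,j}$ converges to a limit $\theta_\infty$. Lemma 1 and bounded convergence give

$$\liminf_{T\to\infty}\operatorname{Reg}_T(P_\eta)/T\ge c\,\mathbb E_\eta\big(\theta_\infty-q_j(P_\eta)\big)^2.$$

Suppose that the right-hand side vanishes at $\eta_0$. Then, for every $t\ge\tau$, we have $\theta_{t,j}\ge q_j(P_{\eta_0})$ on $\Omega$, almost surely under $P_{\eta_0}$. This is a statement about $\mathcal F_t$, so it also holds under $P_0$. The right-hand side at $\eta=0$ is then at least $c\,\mathbb P_0(\Omega)(c_0\eta_0)^2>0$. ∎

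### A.7 Proof of Theorem 3

The rule is dyadic, and $t_{m+1}\ge T$. By (18), the interval $[0,t_1)$ contributes at most $C(D+2D^3/D^2)\le CD$ to the sum of $\psi$.

On $[t_i,t_{i+1})$, the uniform order statistic in use has mean in $[\beta,\beta+D^{-(i+2)}]$ and variance at most $D^{-(i+2)}$, by (O1). The tightening is therefore valid, and the interval contributes at most $Ct_{i+1}D^{-(i+2)}\le CD$. Since $D\le2T^{1/(m+3)}$, Lemma 2 gives feasibility and the upper bound.

For the lower bound, take $M$ as in (20) and put $\tau_i=C_1M^2(2C_1M)^i$. One of the $m+1$ windows $[\tau_i,\tau_{i+1})$, $0\le i\le m$, contains no scheduled time. If $\tau_{m+1}\le H$, that window contradicts Lemma 3 with $\varepsilon=\zeta=0$. Hence $H<\tau_{m+1}\le(2C_1M)^{m+3}$, and (20) completes the proof. ∎

### A.8 Proof of Theorem 4

Let $V_k=\min_{i\le k}U_i(r_i)$ for the ranks (12), and put $V_{-1}=1$. For large $T$ we have $\beta+2/T<1$. By (O2) and a union bound,

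$$\mathbb P(V_k\le\beta+2/T)\le\Lambda/T^2\le1/T.$$

Since $n_k<T$, this bound and (O2) give

$$\mu_k:=\mathbb EV_k-\beta\ge\frac1T,\qquad\mu_k^2\le\mathbb E(V_k-\beta)^2\le\frac{C\log T}{n_k}.\tag{21}$$

In particular, $r_k'$ exists and is at most $\min\{r_k,n_k+1\}$. Put

$$V_k'=\min\{V_{k-1},U_k(r_k')\}=\min\{V_k,U_k(r_k')\}.$$

On $I_{k+1}$ the tightening is $G(W_k)$, where $W_k=V_k'$ if $S=k$ and $W_k=V_k$ otherwise. By (13), $\mathbb EW_k\ge\beta$, so the rule is universally valid. Its only possible retraction is at time $2^{S+2}$, and $\mathbb P(S<\infty)=\varepsilon$. The rule is thus dyadic, and Lemma 2 applies.

We first bound the bias. If $r_k'\ge1$, minimality and (O3) give $\mathbb EW_k-\beta\le1/n_k$. If $r_k'=0$, then $(1-p)(\beta+\mu_k)\ge\beta$, so $\mu_k\ge p\beta$. In that case,

$$\mathbb EW_k-\beta\le\mu_k\le\mu_k^2/(p\beta).$$

For the second moment, (13) gives $\mathbb EU_k(r_k')\ge\mathbb EV_k'\ge\beta-\mu_k/p$. By (O1),

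$$\mathbb E\big(\beta-U_k(r_k')\big)_+^2\le2\mu_k^2/p^2+1/(2n_k).$$

Moreover, $(V_k'-\beta)^2\le(V_k-\beta)^2+(\beta-U_k(r_k'))_+^2$. The event $\{S=k\}$ is independent of the noise and has probability $p$. Combining these bounds with (21), we obtain

$$\psi(W_k)\le\frac{C\log T}{p\,n_k}.$$

Multiplying by the epoch length $2n_k$ and summing over $k<\Lambda$ gives $C\varepsilon^{-1}\log^3T$.

For the lower bound, take $M$ as in (20) and apply Lemma 3 with $n=C_1M^2$ and $\zeta=0$. Either $2C_1^2M^3>H$ or $\varepsilon\ge1/(C_1^{3/2}M)$. Hence $M\ge c\min\{T^{1/3},\varepsilon^{-1}\}$. ∎

### A.9 Proof of Theorem 5

Uniformly over $\mathcal G$, the quantile $q$ lies in a compact subset of $(0,1)$, Assumption 2(a) holds with $\bar\theta=1$, and $G$ is Lipschitz on $[0,1]$. Each $F$ is concave on $[0,1]$. As in Remark 2, the family contains a curve of equivalent laws with the divergence and separation properties used in Lemma 3.

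*Reduction to a tightening rule.* For any causal controller, $\theta_t=1-z_{t+1}$ is $\mathcal F_t$-measurable. Put $\theta_{-1}=1$. Then $u_t=\theta_{t-1}-\theta_t$, so $\theta_t\le\theta_{t-1}+\rho$. The chance constraint is exactly $\mathbb P(\xi_t\le\theta_t)\ge\beta$, and the expected cost is

$$2+\sum_{t<T-1}\big(2\mathbb E\theta_t^2+\operatorname{Var}\xi_0\big)+\sum_{t<T}\mathbb Eu_t^2.$$

Clipping $\theta_t$ to $[0,1]$ preserves validity and the rate limit, and does not increase $\theta_t^2$. For the clipped rule, $\theta_t^2-q^2=2q\Delta_t+\Delta_t^2$, and concavity gives $\mathbb E\Delta_t\ge0$.

Every controller that satisfies the constraints therefore costs at least $2+(T-1)(2q^2+\operatorname{Var}\xi_0)$. When the law is known, the inputs $u_0=1-q$ and $u_t=0$ for $t\ge1$ come within $1$ of this value. It follows that the regret is at least

$$c\sum_{t<T-1}\mathbb E[\Delta_t+\Delta_t^2]-1.$$

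Conversely, every valid rule in $[0,1]$ that obeys the rate limit can be implemented. Since $u_t^2\le2\Delta_{t-1}^2+2\Delta_t^2$, its regret is at most

$$C+C\sum_{t<T}\mathbb E[\Delta_t+\Delta_t^2].\tag{22}$$

*Lower bounds.* The reduction supplies an integer $M$ as in (20). Apply Lemma 3 with $n=C_1M^2$, $\varepsilon=0$ and $\zeta=\rho n'=2C_1^2M^3\rho$. Either $2C_1^2M^3>T-1$ or $M^4\rho\ge c$. This gives the lower bound on $\mathcal R(T,\rho)$. When $\rho=0$, the clipped rule is nested, and the proof of Theorem 2(b) gives the claim of linear regret.

*Upper bounds.* The nested rule (11) obeys the rate limit. By (16), (18) and (22), its regret is at most $CT^{1/3}$. It remains to treat the case $\rho^{-1/4}\le T^{1/3}$.

Let $D$ be the smallest power of two with $D\ge\rho^{-1/4}$, and put $n=D^2=2^\kappa$. Let $V_k$ be as in Appendix A.8. Define

$$Z_0=\min\{V_{\kappa-1},U_\kappa(r)\},$$

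where $r$ is the least rank for which $\mathbb EZ_0\ge\beta+1/T$. This rank exists by (21) and (O3). By (O3), $\mathbb EZ_0\le\beta+2/n$ and $\mathbb EU_\kappa(r)\ge\beta$. Together with (21) and (O1), this gives $\psi(Z_0)\le C(\log T)/n$.

Let $t_1$ be the smallest power of two with $t_1\ge C_2D^3\sqrt{\log T}$, where $C_2\ge2$ is chosen below. Put $t_i=2^{i-1}t_1$. For each $i\ge1$ with $t_i<T$, take the epoch with $n_k=t_i/2\ge n$ and define

$$Z_i=U_k\big(\lceil(n_k+1)(\beta+1/T)\rceil\big).$$

By (O1), $\mathbb EZ_i\ge\beta+1/T$ and $\psi(Z_i)\le C/t_i$. The controller can compute $G(Z_0)$ at time $2n$ and $G(Z_i)$ at time $t_i$.

Define a planned rule $\hat\theta_t$ as follows:

- It equals $1$ at $t=0,1$, and $G(V_k)$ on $I_{k+1}$ for $k<\kappa$.
- It equals $G(Z_0)$ on $[2n,t_1]$.
- On $[t_i,t_{i+1}]$, it moves linearly from $G(Z_{i-1})$ to $G(Z_i)$.

We apply $\theta_t=\min\{\hat\theta_t,\theta_{t-1}+\rho\}$, which always obeys the rate limit.

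The plan is nonincreasing until $t_1$. We have $V_{\kappa-1}\ge\beta$ except with probability $\Lambda/T^2$. Applying the tail bound in (O1) to the remaining order statistics, we find that

$$Z_i-Z_{i-1}\le C\sqrt{\log T}/D\qquad\text{for all }i\ge1\text{ with }t_i<T,$$

except on an event of probability at most $(3\Lambda+2)/T^2\le1/T$. The constant here does not depend on $C_2$. Off that event, the Lipschitz property of $G$ bounds every upward step of the plan by

$$\frac{C\sqrt{\log T}}{D\,t_1}\le\frac C{C_2D^4}\le\rho,$$

provided $C_2$ is large. Thus $\theta_t=\hat\theta_t$ for all $t<T$ with probability at least $1-1/T$.

By concavity of $F$, the linear interpolation preserves the bound $\mathbb EF(\hat\theta_t)\ge\beta+1/T$. Hence $\mathbb EF(\theta_t)\ge\beta$, and the applied rule is valid on $\mathcal G$.

Finally, $\Delta+\Delta^2$ is convex, so on each interpolation interval its expectation is at most the larger of its values at the endpoints. The exceptional event contributes $O(1)$ in total. By (16), the sum in (22) is at most

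$$C+C\sum_{k<\kappa}\sqrt{n_k\log T}+\frac{Ct_2\log T}{n}+C\sum_{i\ge2:\,t_i<T}\frac{t_i}{t_{i-1}}\le CD\log^{3/2}T.$$

Since $D\le2\rho^{-1/4}$, the proof is complete. ∎
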